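# On Learning Disjunctions from Positive Examples under Unknown Distributions

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Introduction
2. Preliminaries
3. Learning with Absolute Error
4. Learning with Relative Error
5. Conclusion
6. References

## Abstract

We ask when a disjunction of sub-concepts can be learned, with two-sided error, from positive examples whose distribution is unknown. The distribution lies in a known class closed under mixing, independent concatenation and conditioning on a prefix. The sub-concepts have descriptions of polynomial length and are closed under fixing a prefix and under padding. We define a dimension for such a pair, and prove that polynomially many examples suffice, with unlimited computation, if and only if this dimension is polynomial. In particular, they suffice for polynomial-size DNF under every Santha-Vazirani source with a fixed parameter.

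Under log-Lipschitz distributions with a fixed constant, we show that polynomially many examples also make the error small relative to the probability of the target DNF, however small that probability is. If such a distribution is an unknown Markov random field of fixed order, the learning takes time $n^{O(\log(s/\varepsilon))}$ for $s$ terms and relative error $\varepsilon$, and polynomial time for bounded DNF.

## 1. Introduction

Bounded CNF functions can be learned from positive examples under any distribution (Valiant, 1984). (Natarajan, 1986) showed that this kind of learning is governed by a dimension. The characterization was refined in (Shvaytser, 1990) and (Kivinen, 1995). It has since been extended to proper learners (Ben-David, Mansouri, Mehrotra and Zampetakis, 2026) and to learners with queries (Hanneke, Mehrotra, Velegkas and Zampetakis, 2026). Disjunctions fall on the wrong side of it, as even a single clause needs exponentially many positive examples. Since everyday concepts tend to be disjunctive, Natarajan asked for a framework in which they can be learned. He found one for bounded DNF, the uniform distribution, and suggested that otherwise the disjuncts may have to be taught one at a time.

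The difficulty is that a region without examples may lie outside the concept or may merely be improbable. Later work mostly removes this doubt by giving the learner the distribution or something close to it. The distribution is uniform in (De, Diakonikolas and Servedio, 2015), and within a bounded factor of uniform in (Flammini, Marchetti-Spaccamela and Kučera, 1992). (Denis, 1998) supplies unlabelled examples. (Lee, Mehrotra and Zampetakis, 2025) supply a reference distribution that dominates the true one. (Kontonis, Tzamos and Zampetakis, 2019) allow an unknown Gaussian, provided the concept has non-negligible probability.

We show that far less is needed. For any class of distributions with three closure properties, and any family of sub-concepts satisfying mild conditions, we determine whether disjunctions are learnable from polynomially many positive examples. They are learnable exactly when all the distributions agree, up to a polynomial, on the probability of each single sub-concept. This is our main result, Theorem 1. It concerns the number of examples and does not bound the running time.

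The condition holds for terms, affine subspaces and bounded CNF under the sources of (Santha and Vazirani, 1986), in which each variable takes each value with probability at least a constant, given the preceding variables. These sources have exponentially many free parameters, and two of them can be almost mutually singular. Nevertheless DNF is learnable under all of them, and the teacher need not separate the disjuncts. Our learner intersects consistent hypotheses greedily, as does that of (Lee et al, 2025). The new points are that it builds its reference measure from the positive examples, and that it prunes each hypothesis so that this measure controls all false positives. The use of perturbed positive examples as negative evidence appears as a training method in (Smith and Eisner, 2005).

We then turn to rare concepts and to running time. Under log-Lipschitz distributions with a fixed constant, we learn DNF with small relative error from polynomially many examples. If single variables can also be predicted efficiently from the others, as in a Markov random field of fixed order, the time is $n^{O(\log(s/\varepsilon))}$ for $s$ terms and polynomial for bounded DNF. Up to the constant in the exponent, these are the bounds that (De et al, 2015) and (Natarajan, 1986) obtain for the uniform distribution. The first is also the bound of (Verbeurgt, 1990) for uniform examples of both signs.

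## 2. Preliminaries

An *assignment* is a string $x\in\{0,1\}^n$, and $x^i$ is $x$ with its $i$-th bit flipped. We identify a boolean function with its set of satisfying assignments. A *prefix* is a string $u$ of length at most $n$, identified with the set of assignments that extend it. We write $g_u$ for the function of the remaining variables obtained from $g$ by fixing the prefix $u$. A *term* is a conjunction of literals on distinct variables.

There is an unknown distribution $P$ and an unknown target $f$ with $P(f)>0$. The learner sees only independent *examples* from $Q=P(\cdot\mid f)$. A hypothesis $h$ has *absolute error* $P(h\triangle f)$ and *relative error* $P(h\triangle f)/P(f)$. In stating bounds we take $n\ge2$ and $\varepsilon,\delta\le 1/2$.

A *framework* $\mathcal P$ consists of a nonempty set $\mathcal P_n$ of distributions on $\{0,1\}^n$ for each $n\ge0$, such that

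(a) if $P\in\mathcal P_n$ and $P(u)>0$, the distribution of the remaining variables given the prefix $u$ is in $\mathcal P_{n-|u|}$;

(b) any mixture of two members of $\mathcal P_n$ is in $\mathcal P_n$;

(c) if $P\in\mathcal P_n$ and $P'\in\mathcal P_m$, then $P\times P'\in\mathcal P_{n+m}$.

The class of all distributions is a framework, and so is the class of uniform distributions. We need two others. Fix a constant $0<c<1/2$, on which all polynomials and implied constants may depend.

A distribution is a *$c$-source* if each variable takes each value with probability at least $c$, given any values of the preceding variables.

A distribution is *$c$-smooth* if the same holds given any values of all the other variables. Equivalently, $P(x)\le\frac{1-c}{c}P(x^i)$ for all $x$ and $i$. These are the log-Lipschitz distributions used in (Awasthi, Feldman and Kanade, 2013).

Both classes are defined by linear inequalities, and both are frameworks. Every $c$-smooth distribution is a $c$-source. An arbitrary distribution becomes $c$-smooth when each bit is flipped independently with probability $c$.

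A *family* $G$ consists of a set $G_n$ of functions of $n$ variables for each $n\ge0$. It is *admissible* if

(a) $|G_n|\le 2^{\mathrm{poly}(n)}$;

(b) $g\in G_n$ implies $g_u\in G_{n-|u|}$ for every prefix $u$;

(c) a member of $G$ stays in $G$ when dummy variables are added before or after its own.

We say that *disjunctions over $G$ are learnable under $\mathcal P$* if there is a learner which, given $n,s,\varepsilon,\delta$, draws $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ examples and attains absolute error at most $\varepsilon$ with probability at least $1-\delta$. It must do so for every $P\in\mathcal P_n$ and every disjunction of at most $s$ members of $G_n$. The learner may depend on $G$ and $\mathcal P$. Its computation is unrestricted unless a time bound is stated.

We repeatedly use Hoeffding's inequality with a union bound. For $N$ fixed functions with values in an interval of length $B$, a sample of size $O((B/\tau)^2\ln(N/\delta))$ gives all their means to within $\tau$, with probability at least $1-\delta$. Distance between distributions means total variation distance.

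## 3. Learning with Absolute Error

Fix a framework $\mathcal P$ and an admissible family $G$. For $g\in G_m$ put

$$\mathrm{hi}(g)=\sup_{P\in\mathcal P_m}P(g),\qquad \mathrm{lo}(g)=\inf_{P\in\mathcal P_m}P(g).$$

For $0<\theta\le1$, the *dimension* of $G$ under $\mathcal P$ is

$$\dim(n,\theta)=\max\{\,1/\mathrm{lo}(g)\;:\;g\in G_m,\ m\le n,\ \mathrm{hi}(g)\ge\theta\,\}.$$

It may be infinite, and it is $1$ if there is no such $g$. In words, it is the longest expected wait for a sub-concept that some other distribution in the framework makes common. We say that $G$ has *polynomial dimension* under $\mathcal P$ if $\dim(n,\theta)\le\mathrm{poly}(n,1/\theta)$.

We first show that a large dimension lets an adversary hide half of the distribution outside the target.

**Proposition 1:** Let $m,t\ge1$, $g\in G_m$ and $P^+,P^-\in\mathcal P_m$, with $P^+(g)\ge\theta>0$ and $P^-(g)=\lambda$. Suppose that $M$ examples suffice to learn disjunctions of $t$ members of $G$ on $100t^2m$ variables with $\varepsilon=\delta=1/8$. Then

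$$(M+1)\,(e^{-\theta t/2}+2t\lambda)\ge 1/5 .$$

**Proof:** Put $\tau=e^{-\theta t/2}+2t\lambda$. We may assume $\tau\le1/2$. Divide the variables into $t$ groups, each made of $100t$ blocks of $m$ consecutive variables. Let $J$ select one block from each group, uniformly and independently. Let $f_J$ say that some selected block satisfies $g$.

Put $P^\circ=(P^++P^-)/2$. Let $P_0$ draw all blocks independently from $P^\circ$. Let $N_J$ do the same, except that it draws the selected blocks from $P^-$. The distribution $P_J=(P_0+N_J)/2$ belongs to the framework, and

$$P_0(\neg f_J)\le e^{-\theta t/2},\qquad N_J(f_J)\le t\lambda .$$

The examples for the pair $(f_J,P_J)$ come from a mixture of $P_0(\cdot\mid f_J)$ and $N_J(\cdot\mid f_J)$, in which the latter has weight at most $2t\lambda$. Their distribution is therefore within $\tau$ of $P_0$.

Next, let $\bar N$ be the average of $N_J$ over $J$. The ratio $P^-/P^\circ$ lies in $[0,2]$ and has mean $1$ under $P^\circ$, so its variance is at most $1$. Under $P_0$, the ratio $\bar N/P_0$ is a product of $t$ independent factors, each an average of $100t$ independent copies of $P^-/P^\circ$. Its second moment is at most $(1+1/(100t))^t\le e^{0.01}$. By the Cauchy-Schwarz inequality, $\bar N$ is within $\frac12\sqrt{e^{0.01}-1}<0.06$ of $P_0$.

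For any fixed hypothesis $h$,

$$P_J(h\triangle f_J)\ge\tfrac12P_0(f_J\setminus h)+\tfrac12N_J(h\setminus f_J)\ge\tfrac12\big(1-P_0(h)+N_J(h)-\tau\big).$$

The average of this over $J$ is at least $0.47-\tau/2$.

On its proper examples the learner has expected error at most $1/4$. If we feed it examples from $P_0$ instead, its expected error is at most $1/4+M\tau$, and its output is independent of $J$. Hence $1/4+M\tau\ge0.47-\tau/2$, which gives the claim. □

We now describe a learner. Put $\theta=\varepsilon/(4s)$, suppose that $d=\dim(n,\theta)$ is finite, and put $\zeta=\varepsilon/(4d)$. A *formula* is an expression $\varphi=g_1\vee\dots\vee g_s$ with all $g_j\in G_n$, repetitions allowed. We fix one formula for the target. A formula is *consistent* if every example satisfies it.

A prefix $u$ is *dead* for $\varphi$ if $\mathrm{hi}((g_j)_u)<\theta$ for all $j$. Since the framework is closed under conditioning, every $P\in\mathcal P_n$ satisfies

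$$P(\varphi\cap u)\le \tfrac{\varepsilon}{4}P(u)\ \text{ if $u$ is dead},\qquad P(\varphi\cap u)\ge \tfrac1d P(u)\ \text{ otherwise}. \tag{1}$$

Let $L(\varphi)$ be the set of prefixes $u$ such that no prefix of $u$, including $u$ itself, is dead for $\varphi$.

Define a weight $R$ on prefixes. The empty prefix has weight $1$, and

$$R(u0)=R(u1)=Q(u).$$

Thus an example gives weight both to the branch it takes and to the branch it passes by. The weight of a set of prefixes is the sum of the weights of its members. Let $\hat R$ be the same weight computed from the sample. Both have total $2n+1$.

**Algorithm 1**

(1) Draw a sample, and let $L$ be the set of all prefixes.

(2) While some consistent formula $\varphi$ has $\hat R(L\setminus L(\varphi))\ge\zeta$, replace $L$ by $L\cap L(\varphi)$.

(3) Output the set $h$ of strings of length $n$ in $L$.

**Proposition 2:** With $O\big((nd/\varepsilon)^3\,(s\ln(2|G_n|)+\ln(1/\delta))\big)$ examples, Algorithm 1 attains absolute error at most $\varepsilon$ with probability at least $1-\delta$.

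**Proof:** Each pass through step (2) lowers $\hat R(L)$ by at least $\zeta$, so there are at most $t=\lfloor(2n+1)/\zeta\rfloor$ passes. Hence $L$ ranges over a fixed collection of at most $(|G_n|^s+1)^t$ sets. For a fixed set of prefixes, $\hat R$ is an average of independent variables in $[0,2n+1]$, and its mean is $R$. So, with probability at least $1-\delta$, both of the following hold.

(a) For every possible $L$, the weights $\hat R(L\setminus L(f))$ and $R(L\setminus L(f))$ differ by at most $\zeta$.

(b) Every consistent formula has $Q(\neg\varphi)\le\varepsilon/(4t)$.

For (b), note that a formula violating the bound is consistent with $M$ examples with probability at most $e^{-\varepsilon M/(4t)}$.

We bound the false negatives first. Call a prefix an *exit* if it is outside the final $L$ while all its proper prefixes are in $L$. The exits partition the complement of $h$. Each exit $u$ is dead for one of the chosen formulas $\varphi$, and then (1) gives

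$$P(f\cap u)\le\tfrac\varepsilon4P(u)+P\big((f\setminus\varphi)\cap u\big).$$

We sum over the exits. At most $t$ formulas were chosen, and each has $P(f\setminus\varphi)\le Q(\neg\varphi)$. So (b) gives $P(f\setminus h)\le\varepsilon/2$.

Now let $x\in h\setminus f$. Then $x$ is dead for $f$. Let $v$ be its shortest prefix that is dead for $f$. Since $L$ is closed under taking prefixes, $v\in L\setminus L(f)$. We claim that $P(v)\le dR(v)$. This is clear if $v$ is empty. Otherwise $v$ extends by one bit a prefix $u$ that is not dead for $f$, and (1) gives

$$P(v)\le P(u)\le d\,P(f\cap u)\le d\,Q(u)=d\,R(v).$$

It follows that $P(h\setminus f)\le d\,R(L\setminus L(f))$. The formula $f$ is consistent and the loop has stopped, so $\hat R(L\setminus L(f))<\zeta$. By (a), $P(h\setminus f)\le2d\zeta=\varepsilon/2$. □

**Theorem 1:** Let $\mathcal P$ be a framework and $G$ an admissible family. Disjunctions over $G$ are learnable under $\mathcal P$ if and only if $G$ has polynomial dimension under $\mathcal P$.

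**Proof:** (only if) Let $g\in G_m$ have $\mathrm{hi}(g)\ge\theta$. The case $m=0$ is trivial, so let $m\ge1$. Choose $P^+\in\mathcal P_m$ with $P^+(g)\ge\theta/2$, and let $P^-\in\mathcal P_m$ be arbitrary. The number $M$ in Proposition 1 is bounded by a fixed polynomial in $m$ and $t$. Hence, for a large enough constant $C$, the choice $t=\lceil Cm/\theta^2\rceil$ makes $(M+1)e^{-\theta t/4}\le1/10$. Proposition 1, applied with $\theta/2$, now gives

$$P^-(g)\ge\frac1{20\,t\,(M+1)} .$$

So $1/\mathrm{lo}(g)$ is bounded by a polynomial in $m$ and $1/\theta$.

(if) The sample size in Proposition 2 is polynomial. □

The terms, together with the constant $0$, form an admissible family. So we can name all the frameworks that suit DNF.

**Corollary:** DNF is learnable under a framework $\mathcal P$ if and only if there is a polynomial $q$ such that any term with probability at least $\theta$ under one member of $\mathcal P_n$ has probability at least $1/q(n,1/\theta)$ under every member.

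The following examples apply Theorem 1 to the $c$-sources. Each family is taken to contain the constant functions, and each is admissible.

**Example 1 (DNF):** A term with $k$ literals has $\mathrm{hi}=(1-c)^k$ and $\mathrm{lo}=c^k$. Hence $\dim(n,\theta)\le\theta^{-\kappa}$, where $\kappa=\ln c/\ln(1-c)$. By Proposition 2, an $s$-term DNF can be learned under any unknown $c$-source from

$$O\big((n/\varepsilon)^3\,(4s/\varepsilon)^{3\kappa}\,(sn+\ln(1/\delta))\big)$$

positive examples.

The degree of this polynomial has to grow linearly with $\kappa$. Apply Proposition 1 to a term on $k$ variables, with $\theta=(1-c)^k$, $\lambda=c^k$ and $s=t=\lceil(2/\theta)\ln(1/\lambda)\rceil$. It gives $M+1\ge1/(15t\lambda)$. As $k$ grows, this is $s^{\kappa-1-o(1)}$ examples on $s^{2+o(1)}$ variables. □

**Example 2 (unions of affine subspaces):** An affine subspace of codimension $k$ over $GF(2)$ is defined by $k$ equations whose last variables are distinct. Each equation prescribes one variable as a function of earlier ones. So the probability of the subspace under a $c$-source lies between $c^k$ and $(1-c)^k$. The dimension is again at most $\theta^{-\kappa}$, and unions of affine subspaces are learnable. □

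**Example 3 (disjunctions of bounded CNF):** Fix $k$, and let $G$ be the $k$-CNF functions. An *implicant* of $g$ is a term contained in $g$. For the uniform distribution, short implicants were found in (Hirsch, 1998), and the recursion below is used in (Trevisan, 2004).

**Claim 1:** There is a constant $C_k$ with the following property. For every $k$-CNF $g$, every $\ell\ge1$ and every $c$-source, the assignments in $g$ that lie in no implicant with at most $C_k\ell$ literals have probability at most $e^{-\ell}$.

**Proof:** Call these assignments *bad*. Let $\rho$ be a random partial assignment that treats the variables independently. It sets each to $0$ with probability $c$, sets it to $1$ with probability $c$, and otherwise leaves it blank. Any $c$-source can be generated by drawing $\rho$ and filling the blanks from left to right with suitable probabilities. So it suffices to show that $\rho$ has a bad extension with probability at most $e^{-\ell}$.

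We use induction on $k$. A constant function has no bad assignments, which covers $k=0$. Otherwise take a maximal set of clauses on disjoint variables, having first discarded tautologies. If there are at least $c^{-k}\ell$ of them, then $\rho$ falsifies one, except with probability at most $(1-c^k)^{c^{-k}\ell}\le e^{-\ell}$.

If there are fewer, they involve at most $a\ell$ variables, where $a=kc^{-k}$. Each setting $z$ of these variables turns $g$ into a $(k-1)$-CNF $g^z$. Put $C_k=a+(1+a)C_{k-1}$. An assignment that extends $z$ and is bad for $g$ is bad for $g^z$ with the parameter $(1+a)\ell$. By induction and a union bound over $z$, the probability in question is at most $2^{a\ell}e^{-(1+a)\ell}\le e^{-\ell}$. □

**Claim 2:** Disjunctions of $k$-CNF functions are learnable under the $c$-sources.

**Proof:** Let $\mathrm{hi}(g)\ge\theta$ and put $\ell=\ln(e/\theta)$. By Claim 1, $g$ has an implicant with at most $C_k\ell$ literals. So $\mathrm{lo}(g)\ge c^{C_k\ell}$, and the dimension is polynomial. □

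**Example 4 (families that fail):** Let $g$ be the conjunction of $m=\lfloor c^{-w}\rfloor$ clauses of width $w$ on disjoint variables, so that $n=mw$. If the literals are true independently with probability $1-c$, then $g$ has probability at least $1/4$. If they are true with probability $c$, it has probability at most $\exp(-m(1-c)^w)=\exp(-n^{\Omega(1)})$. So disjunctions of read-once CNF functions are not learnable, even under the $c$-smooth distributions. The majority function shows the same for disjunctions of halfspaces. □

Algorithm 1 searches through all formulas. For bounded DNF, Claim 1 gives a faster method, which is polynomial for each fixed accuracy.

**Theorem 2:** For fixed $k$, the $k$-DNF functions can be learned with absolute error $\varepsilon$ under every $c$-source in time $n^{O(\log(1/\varepsilon))}\log(1/\delta)$.

**Proof:** We run the CNF algorithm of (Valiant, 1984). Put $w=C_k\ln(2/\varepsilon)$, and let $N\le(2n+1)^w$ be the number of clauses with at most $w$ literals. Draw $\lceil(2N/\varepsilon)\ln(N/\delta)\rceil$ examples, and output the conjunction $h$ of all such clauses that they satisfy.

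With probability at least $1-\delta$, each retained clause fails with $Q$-probability at most $\varepsilon/(2N)$, so $P(f\setminus h)\le\varepsilon/2$. The negation of every implicant of $\neg f$ with at most $w$ literals is retained. Claim 1, applied to the $k$-CNF $\neg f$, gives $P(h\setminus f)\le\varepsilon/2$. □

## 4. Learning with Relative Error

A concept that is taught by positive examples is often rare. Someone shown specimens of a rare mineral attains a small absolute error by declaring that no rock is of that kind. Relative error rules out this answer.

The $c$-sources are too general for relative error. Let the variables be $x\in\{0,1\}^m$ followed by $y\in\{0,1\}^l$, where $l=O(m)$ and $((1-c)/c)^l\ge2^m$. For a secret $a$, consider the $m$-term DNF saying that $x\ne a$ and $y=1^l$. Let $x$ be uniform. Let the bits of $y$ be independent given $x$, each equal to $1$ with probability $1-c$ if $x=a$, and $c$ otherwise. The point $(a,1^l)$ outweighs the whole target. So a hypothesis with relative error at most $1/2$ must exclude it, while including at least half of the other points $(x,1^l)$. The examples are within distance $2^{-m}$ of a distribution that does not depend on $a$, so exponentially many are needed.

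We therefore assume in this section that $P$ is $c$-smooth, and that $f$ is a DNF with at most $s$ terms. Then any $j$ variables take prescribed values with probability between $c^j$ and $(1-c)^j$, given any event on the other variables.

For a term $A$, define its *boundary*

$$b(A)=\max_i\;Q\{x\in A:\ x^i\notin f\},$$

where $i$ ranges over the variables not in $A$. If there are none, put $b(A)=0$. A term contained in $f$ has boundary zero. The next proposition is an approximate converse. A smooth distribution can have exponentially narrow bottlenecks, but a small DNF cannot cut through one. Put

$$j=\lceil\ln(2s)/c\rceil,\qquad K=j\,c^{-j}=\mathrm{poly}(s).$$

**Proposition 3:** For every term $A$,

$$\min\{P(A\cap f),\,P(A\setminus f)\}\le K\,b(A)\,P(f).$$

**Proof:** We may assume that $A$ meets $f$. Choose a term $T$ of $f$ with $P(A\cap T)\ge P(A\cap f)/s$. Consider the literals of $T$ that are not in $A$. If there are at most $j$, let $S$ consist of all of them. Otherwise let $S$ consist of any $j$ of them. Let $B\subseteq A$ be the term obtained from $A\cap T$ by deleting the literals in $S$.

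Starting from $x\in B\setminus f$, make the literals of $S$ true one at a time. The path stays in $A$ and ends in $T$. Let $y$ be its first point in $f$. Then $y^i\notin f$ for some variable $i$ of $S$. All starting points that lead to a given $y$ agree with $y$ outside $S$, so together they have probability at most $c^{-j}P(y)$. Summing over $y$ gives

$$P(B\setminus f)\le K\,b(A)\,P(f).$$

In the first case $B=A$, and we are done. In the second case

$$P(B)\ge(1-c)^{-j}P(A\cap T)\ge2P(A\cap f),$$

and so $P(B\setminus f)\ge P(A\cap f)$. □

Put $\eta=\varepsilon/(4s)$ and $\gamma=\varepsilon\eta/(2K)$. A list of terms is *good* if

(a) it contains every term $T$ of $f$ with $Q(T)\ge\eta$;

(b) each of its members $A$ has $b(A)\le\gamma$.

**Proposition 4:** Given a good list and $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ examples, one can select at most $4s/\varepsilon$ of its terms whose disjunction has relative error at most $\varepsilon$, with probability at least $1-\delta$. The time is polynomial in these parameters and in the length of the list.

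**Proof:** Start with $h$ empty. As long as the list has a term $A$ such that $A\setminus h$ contains at least a fraction $\eta$ of the examples, add $A$ to $h$. At most $1/\eta$ terms are added. Since there are only $3^n$ terms, a polynomial sample estimates every possible $Q(A\setminus h)$ to within $\eta/2$.

At the end every term $T$ of $f$ has $Q(T\setminus h)\le2\eta$, by (a). So $P(f\setminus h)\le(\varepsilon/2)P(f)$.

Every added term has $Q(A)\ge\eta/2>K\gamma$. By (b) and Proposition 3, it has $P(A\setminus f)\le K\gamma P(f)$. So $P(h\setminus f)\le(K\gamma/\eta)P(f)=(\varepsilon/2)P(f)$. □

**Theorem 3:** Under every unknown $c$-smooth distribution, an $s$-term DNF can be learned with relative error $\varepsilon$ from $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ positive examples. The hypothesis is a DNF with at most $4s/\varepsilon$ terms.

**Proof:** It suffices to find a good list. For a term $A$, a variable $i$ not in $A$ and a DNF $\varphi$ with at most $s$ terms, let

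$$E(A,i,\varphi)=\{x\in A:\ x^i\notin\varphi\}.$$

A polynomial sample estimates the $Q$-probabilities of all these sets, and of all such $\varphi$, to within $c\gamma/8$. Reject $A$ if, for some $i$ and some consistent $\varphi$, the set $E(A,i,\varphi)$ contains at least a fraction $\gamma/2$ of the examples. List all other terms.

If $b(A)>\gamma$, then $\varphi=f$ causes $A$ to be rejected. Suppose that a term $A\subseteq f$ were rejected because of $E=E(A,i,\varphi)$. Then $Q(E)\ge3\gamma/8$. Flipping bit $i$ maps $E$ into $A\setminus\varphi\subseteq f\setminus\varphi$, and multiplies each probability by at least $c$. So $Q(\neg\varphi)\ge3c\gamma/8$, which is impossible for a consistent $\varphi$. Hence the list is good. □

This proof searches through all DNF formulas. We now replace the search by the prediction of a hidden bit. Let $p_i(x)$ be the probability under $P$ that the $i$-th variable is $1$, given the other bits of $x$.

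A class of $c$-smooth distributions is *predictable* if there is an algorithm, the *predictor*, that does the following for every member $P$. It is given a term $B$, a variable $i$ not in $B$, numbers $\xi,\delta>0$, and samples from $P(\cdot\mid B)$. In time $\mathrm{poly}(n,1/\xi,\log(1/\delta))$ it outputs a circuit for a real function $p$ that does not depend on $x_i$. With probability at least $1-\delta$,

$$\mathbf E_P[(p-p_i)^2\mid B]\le\xi .$$

The class need not be a framework. We clip $p$ to $[c,1-c]$, which cannot increase the error. If the predictor receives too few samples, or fails to halt in time with such a circuit, we take $p=1/2$.

A *Markov random field of order $r$* is a distribution proportional to $e^{\psi(x)}$, where $\psi$ is a polynomial of degree at most $r$. It is smooth whenever the total weight of the monomials containing each variable is bounded by a constant, however large. The next proposition uses logistic regression in the familiar way; compare (Ravikumar, Wainwright and Lafferty, 2010) and (Klivans and Meka, 2017).

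**Proposition 5:** For fixed $r$, the $c$-smooth Markov random fields of order $r$ are predictable.

**Proof:** We have $p_i=1/(1+e^{-u^*})$, where $u^*$ is a polynomial of degree less than $r$ in the other variables, and $|u^*|\le\Lambda=\ln((1-c)/c)$. Among such polynomials $u$ that satisfy $|u|\le\Lambda$ on the sample, minimize the average of $\ln(1+e^{-(2x_i-1)u(x)})$ to within $\xi$. In terms of the values of $u$ on the sample, this is a convex problem over the intersection of a subspace with a cube. It can be solved in polynomial time, and $u^*$ is feasible. Clip the solution $u$ to $[-\Lambda,\Lambda]$ and output $p=1/(1+e^{-u})$.

The clipped loss is a bounded monotone function of $(2x_i-1)u(x)$, which ranges over a vector space of dimension at most $n^r$. So these losses have pseudo-dimension at most $n^r$. By (Haussler, 1992), a sample of size polynomial in the pseudo-dimension, $1/\xi$ and $\log(1/\delta)$ then gives all their means to within $\xi/2$, with probability at least $1-\delta$. The expected loss of $p$ therefore exceeds that of $p_i$ by at most $2\xi$. This excess is an expected Kullback-Leibler divergence, and by Pinsker's inequality it is at least $2\,\mathbf E_P[(p-p_i)^2\mid B]$. □

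The predictor is reliable on a term contained in $f$, because there $Q(\cdot\mid B)=P(\cdot\mid B)$. We do not know which terms these are, so we run it on many terms and compare the answers. Put

$$\xi=\big(c\gamma/(5s^2)\big)^2 .$$

**Algorithm 2**

(1) Draw $\lceil(2/c)\ln(4n)\rceil$ batches of $\lceil1/(c\xi)\rceil$ examples each. For every nonempty selection of at most one example per batch, form the term made of the literals common to the selected examples. Repeat this $\lceil\log_2(4s/\delta)\rceil$ times. The resulting terms are the *candidates*. If $f$ is known to be a $k$-DNF, take instead all terms with at most $k$ literals.

(2) An *$i$-cell* is a nonempty set obtained by taking three candidates, not necessarily distinct, deleting their literals on the variable $i$, and intersecting them. Draw a new sample. For each $i$ and each $i$-cell $B$, run the predictor with accuracy $\xi$ on the examples in $B$. Call its output $p_{B,i}$.

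(3) Draw another sample, and let $\hat{\mathbf E}$ denote the average over it. Accept a candidate $A$ if, for every variable $i$ not in $A$ and every $i$-cell $B\subseteq A$,

$$\hat{\mathbf E}\big[1_B\big((x_i-p_{A,i})^2-(x_i-p_{B,i})^2\big)\big]\le2\xi, \tag{2}$$

$$\big|\hat{\mathbf E}\big[1_B\,(x_i-p_{A,i})\big]\big|\le2\sqrt\xi . \tag{3}$$

(4) Apply Proposition 4 to the list of accepted candidates.

Note that $A$ is itself an $i$-cell in step (3). The idea of step (1) is from (De et al, 2015).

**Theorem 4:** Let $P$ be an unknown member of a predictable class of $c$-smooth distributions, such as the $c$-smooth Markov random fields of a fixed order. With probability at least $1-\delta$, Algorithm 2 learns any $s$-term DNF with relative error at most $\varepsilon$. It uses $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ positive examples and time $n^{O(\log(s/\varepsilon))}\mathrm{polylog}(1/\delta)$, and it outputs a DNF. For a $k$-DNF with fixed $k$, it takes time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ and outputs a $k$-DNF.

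**Proof:** Expectations are under $Q$. We first arrange that each of the following fails with probability at most $\delta/4$.

(a) Every term $T$ of $f$ with $Q(T)\ge c\xi$ is a candidate.

(b) Every $i$-cell $B\subseteq f$ with $Q(B)\ge\xi$ has $\mathbf E[1_B(p_{B,i}-p_i)^2]\le\xi$.

(c) All averages in step (3) are within $\xi$ of their expectations.

For (a), each batch contains an example in $T$ with probability at least $1/2$. Select the first such example from each batch that has one. For any variable outside $T$ and either value, a batch supplies a selected example with that value with probability at least $c/2$. By a union bound over at most $2n$ such events, one repetition produces exactly $T$ with probability at least $1/2$. The repetitions then give (a).

For (b) and (c), note that there are at most $3^n$ terms. A polynomial sample gives every cell with $Q(B)\ge\xi$ enough examples to run the predictor with failure probability $\delta/(8n3^n)$. When $B\subseteq f$ these examples come from $P(\cdot\mid B)$, which gives (b). The sample in step (3) is independent of the predictions, so Hoeffding's inequality gives (c).

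Assume (a), (b) and (c). We show that the accepted candidates form a good list. We use one observation throughout. Suppose that $Y\subseteq f$, and that neither $Y$ nor the functions $p,p'$ depend on $x_i$. On $Y$, the conditional mean of $x_i$ given the other bits is $p_i$. Hence

$$\mathbf E[1_Y(x_i-p)]=\mathbf E[1_Y(p_i-p)],\tag{4}$$

$$\mathbf E\big[1_Y\big((x_i-p)^2-(x_i-p')^2\big)\big]=\mathbf E\big[1_Y\big((p_i-p)^2-(p_i-p')^2\big)\big].\tag{5}$$

Let $A$ be a term of $f$ with $Q(A)\ge\eta$. Since $\eta\ge\xi$, it is a candidate, and $\mathbf E[1_A(p_{A,i}-p_i)^2]\le\xi$ for each $i$ not in $A$. By (5), the expectation in (2) is at most $\xi$. By (4) and the Cauchy-Schwarz inequality, the expectation in (3) is at most $\sqrt\xi$ in absolute value. So $A$ is accepted.

Now let $A$ be any accepted candidate, and let $i$ be a variable not in $A$. Write $p=p_{A,i}$, and let $T^-$ denote the term $T$ with any literal on $i$ deleted. Put

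$$Z=\{x\in A:\ x\in f\text{ and }x^i\in f\}.$$

We first show that $p$ is accurate on $Z$. The set $Z$ is the union of at most $s^2$ sets

$$B=A\cap T_0^-\cap T_1^- ,$$

where $T_0$ is a term of $f$ that permits $x_i=0$, and $T_1$ is one that permits $x_i=1$. Each such $B$ is contained in $f$ and does not depend on $x_i$. If $Q(B)\ge\xi$, then smoothness gives $Q(T_0),Q(T_1)\ge c\xi$, so $B$ is an $i$-cell by (a). Then (2), (5), (b) and (c) give

$$\mathbf E[1_B(p-p_i)^2]\le4\xi .$$

The same bound is trivial if $Q(B)<\xi$. Summing over $B$ and applying the Cauchy-Schwarz inequality,

$$\mathbf E\big[1_Z\,|p-p_i|\big]\le2s\sqrt\xi .\tag{6}$$

Next let $T$ be a term of $f$ with a literal on $i$. By symmetry, suppose it requires $x_i=1$. Put $B=A\cap T^-$ and $W_T=(B\cap f)\setminus Z$. A point of $B\cap f$ with $x_i=0$ has $x^i\in T$, and so lies in $Z$. Hence every point of $W_T$ has $x_i=1$ and lies in $T$. Using $p\le1-c$ on $W_T$, and (4) and (6) on $B\cap Z$, we get

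$$\mathbf E[1_B(x_i-p)]\ge c\,Q(W_T)-2s\sqrt\xi .$$

If $Q(W_T)\ge\xi$, then $T$ is a candidate and $B$ is an $i$-cell. The left side is then at most $3\sqrt\xi$, by (3) and (c). So in every case $Q(W_T)\le5s\sqrt\xi/c$.

Any $x\in A\cap f$ with $x^i\notin f$ satisfies some term $T$ of $f$. That term must have a literal on $i$, and then $x\in W_T$. Therefore

$$b(A)\le5s^2\sqrt\xi/c=\gamma .$$

So the list is good, and Proposition 4, run with failure probability $\delta/4$, gives the error bound.

Finally, $1/\xi=\mathrm{poly}(s/\varepsilon)$. So step (1) produces $n^{O(\log(s/\varepsilon))}\log(1/\delta)$ candidates. For a $k$-DNF, both $s$ and the number of candidates can be taken to be at most $(2n+1)^k$. The remaining work is polynomial in the number of candidates and the sample size. □

## 5. Conclusion

For frameworks and admissible families, we have determined when disjunctions can be learned from polynomially many positive examples. The learner needs to know the probabilities of the individual sub-concepts only up to a polynomial. For DNF this holds under every Santha-Vazirani source with a fixed parameter. Under smooth distributions the error can be made small relative to the target. Under smooth Markov random fields of fixed order, this takes quasi-polynomial time for DNF and polynomial time for bounded DNF.

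Theorems 1 and 3 rely on exhaustive search. We do not know whether polynomial-size DNF can be learned from positive examples in quasi-polynomial time under all $c$-sources, or even under all $c$-smooth distributions.
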